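# A Short Proof of Asymptotic Normality for Integration Estimators of Derivatives in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Severance-Lossin and Sperlich estimate the $\nu$th derivative of an additive regression component by averaging local polynomial fits, and state that the estimator is asymptotically normal at the one-dimensional rate. We give a short, self-contained proof that centres each fit at its population version. With their density condition read on a bounded, regular support, we obtain their theorem as stated for $\nu=0,1$. For $\nu\ge2$ we show that the stated conditions are insufficient, give the exact condition for the conclusion to hold, and verify it when the design density has $\nu$ continuous derivatives. The same proof covers higher order kernels when the model is correspondingly smooth and the kernel is corrected at the boundary. Without the correction the conclusion can fail.

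**Keywords:** Additive Models, Derivative Estimation, Local Polynomials, Marginal Integration.

## 1. Introduction.

Consider the regression of a response $Y$ on a vector $X=(X_1,\dots,X_d)$ with density $\varphi$, and suppose that

$$m(x)=E(Y\mid X=x)=c+\sum_{\alpha=1}^d f_\alpha(x_\alpha),\qquad Ef_\alpha(X_\alpha)=0. \tag{1}$$

Stone (1985) showed that the components can be estimated at the rate of a regression on one variable. Tjøstheim and Auestad (1994) and Linton and Nielsen (1995) estimate $f_\alpha$ by averaging a multivariate smoother over the other coordinates. Chen, Härdle, Linton and Severance-Lossin (1996) treat general $d$, and Fan, Härdle and Mammen (1998) study weighted averages of local linear fits.

Severance-Lossin and Sperlich (1999), henceforth SLS, fit a polynomial in the direction of interest and so also estimate the derivatives of $f_\alpha$. Their main result, Theorem 1, gives the limit distribution. (We refer throughout to their revised discussion paper, and have not seen the journal text.) Their proof replaces the local design matrix by its limit, using a perturbation lemma and a uniform convergence rate. It then splits the leading term into three parts, one of which is referred to Chen et al.

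The two closest later results also cover M-estimators. Kong, Linton and Xia (2010) treat integrated multivariate polynomial fits through an almost sure uniform Bahadur representation. Boente and Martínez (2017, Theorem 4.2) treat the SLS fit, starting from its uniform consistency. They assume a known integrating measure, constant error scale, a smoother density and, for derivatives, a stronger bandwidth condition.

The proof given here compares each local fit with the population least squares fit *at the same bandwidths*. The weighted residuals then have mean exactly zero, so no products of bias and noise arise, and the argument falls into two separate pieces. The random piece needs second moments, one application of Bernstein's inequality and Lindeberg's theorem. It needs no uniform rate, covering argument or truncation of the errors. The bias is a nonrandom integral. Its delicate part is an antisymmetric bilinear form, so only one of its two arguments has to be Lipschitz. This integral also shows where the statement of SLS has to be corrected.

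The tools are familiar. Centring least squares at its population projection is as in White (1980). Keeping the expected design matrix, so that the remainder is a product of two fluctuations, is as in Kong, Linton and Xia (2010); see Cattaneo, Crump and Jansson (2013) for related expansions. The projection of a double sum is due to Hoeffding (1948) and was used for kernel averages by Powell, Stock and Stoker (1989). Equivalent kernels are treated in Fan and Gijbels (1996). Our contribution is the short arrangement, the bias bound and the counterexamples.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The conditions and all proofs are in the Appendix.

## 2. The Estimator.

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Here $Y_i=m(X_i)+\epsilon_i$ and $\epsilon_i=\sigma(X_i)\eta_i$, where $\eta_i$ is independent of $X_i$ with mean zero and variance one. Like SLS we take $c=0$. The constant does not affect derivative estimates, and for $\nu=0$ it can be removed by subtracting the sample mean.

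Fix $\alpha$ and $x_\alpha$. Let $\bar X_i$ be $X_i$ without its $\alpha$th coordinate, and let $\varphi_{-\alpha}$ be its density. We write the $\alpha$th argument of $m$, $\varphi$ and $\sigma$ first. For kernels $K$ on $\mathbb R$ and $L$ on $\mathbb R^{d-1}$, put $L_g(w)=g^{1-d}L(w/g)$, $z(u)=(1,u,\dots,u^p)'$ and

$$U_i=\frac{X_{i\alpha}-x_\alpha}{h},\qquad z_i=z(U_i),\qquad k_i(w)=\frac1hK(U_i)L_g(\bar X_i-w).$$

The local fit at $(x_\alpha,w)$ is

$$\hat\theta(w)=\hat M(w)^{-1}\frac1n\sum_{i=1}^nk_i(w)z_iY_i,\qquad \hat M(w)=\frac1n\sum_{i=1}^nk_i(w)z_iz_i'.$$

Let $E_0,\dots,E_p$ be the unit vectors of $\mathbb R^{p+1}$. The SLS estimator is

$$\hat f_\alpha^{(\nu)}(x_\alpha)=\frac{\nu!}{h^\nu}\,\frac1n\sum_{l=1}^nE_\nu'\hat\theta(\bar X_l). \tag{2}$$

It may be given any value if some $\hat M(\bar X_l)$ is singular.

The equivalent kernel is $K_\nu^*(u)=E_\nu'S^{-1}z(u)K(u)$, where $S=\int z(u)z(u)'K(u)\,du$. With $\mu_j(K)=\int u^jK(u)\,du$, $h=h_0n^{-1/(2p+3)}$ and $\tau=(p+1-\nu)/(2p+3)$, define

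$$b_\alpha(x_\alpha)=\frac{\nu!\,h_0^{p+1-\nu}}{(p+1)!}\,\mu_{p+1}(K_\nu^*)f_\alpha^{(p+1)}(x_\alpha),$$

$$v_\alpha(x_\alpha)=\frac{\nu!^2}{h_0^{2\nu+1}}\,\|K_\nu^*\|_2^2\int\sigma^2(x_\alpha,w)\frac{\varphi_{-\alpha}^2(w)}{\varphi(x_\alpha,w)}\,dw,$$

$$\zeta_i=\frac1hK_\nu^*(U_i)\frac{\varphi_{-\alpha}(\bar X_i)}{\varphi(x_\alpha,\bar X_i)}\,\epsilon_i .$$

Conditions (A1)–(A5) of the Appendix are those of SLS, with the support made explicit.

**THEOREM 1.** *Let $0\le\nu\le p$ with $p-\nu$ odd, and assume (A1)–(A5). Then*

$$\hat f_\alpha^{(\nu)}(x_\alpha)-f_\alpha^{(\nu)}(x_\alpha)=n^{-\tau}b_\alpha(x_\alpha)+\frac{\nu!}{nh^\nu}\sum_{i=1}^n\zeta_i+\frac{\nu!}{h^\nu}B_n+o_p(n^{-\tau}). \tag{3}$$

*The second term has mean zero and variance $n^{-2\tau}\{v_\alpha(x_\alpha)+o(1)\}$, and $B_n$ is the nonrandom integral (11). The limit*

$$n^\tau\left\{\hat f_\alpha^{(\nu)}(x_\alpha)-f_\alpha^{(\nu)}(x_\alpha)\right\}\xrightarrow{L}N\big(b_\alpha(x_\alpha),v_\alpha(x_\alpha)\big) \tag{4}$$

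*holds if and only if $B_n=o(h^{p+1})$. In particular:*

*(a) For $\nu=0$ and $\nu=1$, (4) holds with no further condition.*

*(b) For $\nu\ge2$, (4) holds if $\varphi$ satisfies the smoothness condition (A6) with $s=\nu$. It also holds if $g^2=o(h^p)$.*

*(c) For every $\nu$, (3) and (4) hold if the condition on $L$ in (A1) is replaced by (A7), which calls for a boundary corrected kernel of order $q$ and matching smoothness.*

SLS assert (4) under (A1)–(A5) for all $\nu$. The criterion in the theorem identifies exactly the cases in which that assertion is true.

Their condition (A1) makes $L$ positive and hence of order two, in which case (A2) restricts the dimension. Their discussion also contemplates higher order kernels, and this is the purpose of part (c). With $q\ge d$, (A2) can be met in any dimension.

The expansion (3) also gives their second theorem.

**THEOREM 2.** *Let $\nu=0$, and suppose that the conditions of Theorem 1(a) or 1(c) hold for every $\alpha$. Then $\hat m(x)=\sum_\alpha\hat f_\alpha(x_\alpha)$ satisfies*

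$$n^{\frac{p+1}{2p+3}}\{\hat m(x)-m(x)\}\xrightarrow{L}N\Big(\sum_\alpha b_\alpha(x_\alpha),\sum_\alpha v_\alpha(x_\alpha)\Big).$$

## 3. Two Counterexamples.

The additional conditions in (b) and the boundary correction in (c) cannot simply be omitted. In both examples $d=2$, $\alpha=1$, $x_1=0$, $f_1=0$, and the errors are standard normal. In both, the left side of (4) tends to infinity in absolute value, in probability. The calculations are at the end of the Appendix.

**Example 1 (higher derivatives).** Take any $p>\nu\ge2$ with $p-\nu$ odd, and any kernels satisfying (A1). For $\gamma\in(\nu-1,\nu)$ and $t_+=\max(t,0)$, let

$$\varphi(t,v)=1+t_+^\gamma v\ \text{ on }[-\tfrac12,\tfrac12]^2,\qquad f_2(v)=v-EX_2,\qquad g^2=h^{p+1-(\gamma+\nu)/2}.$$

Conditions (A1)–(A5) hold, yet (4) fails for all but finitely many $\gamma$. As $\gamma$ may be arbitrarily close to $\nu$, the exponent $\nu$ in the remainder of (A6) cannot be lowered.

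**Example 2 (an uncorrected fourth order kernel).** Take $\nu=0$, $p=1$, $X$ uniform on $[-\frac12,\frac12]\times[0,1]$, and

$$f_2(v)=v^2-\tfrac13,\qquad L(y)=\tfrac{15}{32}(1-y^2)(3-7y^2)\ \text{ on }[-1,1],\qquad g=h^{3/4}.$$

Apart from the positivity of $L$, the conditions of SLS hold with $q=4$. The density is constant and the components are polynomials, yet (4) fails.

## 4. Conclusion.

Centring at the population fit reduces the estimator to a sum of independent variables and one explicit integral. On a regular support, this proves the theorem of SLS for the components and their first derivatives under its original conditions. For higher derivatives and higher order kernels the stochastic argument is unchanged, and further conditions are needed to control $B_n$.

## A. Appendix.

The conditions of SLS are as follows.

- **A1:** $K$ and $L$ are symmetric, compactly supported, Lipschitz probability densities, with $L(0)>0$. Thus $L$ has order $q=2$.
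- **A2:** $h=h_0n^{-1/(2p+3)}$, $\;nhg^{2(d-1)}/\ln^2n\to\infty$ and $g^q/h^{p+1-\nu}\to0$.
- **A3:** Each $f_\beta$ has a bounded Lipschitz derivative of order $p+1$.
- **A4:** $\sigma^2$ is bounded and Lipschitz.
- **A5:** $\varphi$ and $\varphi_{-\alpha}$ are Lipschitz and lie between two positive constants.

No density satisfies (A5) on the whole space, and SLS do not describe the support. Their estimator fits at every point $(x_\alpha,\bar X_l)$, and their proof divides by $\varphi$ there. We therefore read (A5) on $I\times\Omega$, where $I$ is a compact interval with $x_\alpha$ in its interior and $\Omega$ is the support of $\varphi_{-\alpha}$. We take $\Omega$ to be the closure of a bounded Lipschitz domain, such as a box or any convex body.

Let $\Omega_t$ be the set of points at distance more than $t$ from the complement of $\Omega$. The shape of $\Omega$ and the positivity of $L$ enter only through two facts, valid for small $g$:

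$$\lambda(w):=\int_\Omega L_g(v-w)\,dv\ge c_0>0\quad(w\in\Omega),\qquad \operatorname{vol}(\Omega\setminus\Omega_{2g})=O(g). \tag{5}$$

Parts (b) and (c) of Theorem 1 refer to two more conditions.

- **A6:** On $I\times\Omega$ we have $\varphi(x_\alpha+t,v)=\sum_{0\le j<s}t^j\varphi_j(v)+\rho(t,v)$, where the $\varphi_j$ are Lipschitz and $|\rho(t,v)|\le C|t|^s$.
- **A7:** $\Omega$ is convex. The $f_\beta$, $\beta\ne\alpha$, have $q$ continuous derivatives, and $\partial_t^j\partial_v^k\varphi$ is continuous on $I\times\Omega$ for $j\le\nu$, $|k|\le q$. The kernel $L$ is bounded, supported in the unit ball and of order $q$. For $w\notin\Omega_g$, the weight $L_g(v-w)$ is replaced by a boundary kernel $L_g(v,w)=O(g^{1-d})$ that vanishes for $|v-w|>g$ and satisfies $\int_\Omega L_g(v,w)P(v)\,dv=P(w)$ for all polynomials $P$ of degree less than $q$.

For $s=0$ and $s=1$, **(A6) follows from (A5)**. For larger $s$ it holds if $\varphi$ has $s$ continuous derivatives. For boundary kernels see Gasser, Müller and Mammitzsch (1985).

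**Notation.** Take $x_\alpha=0$, and write $f=f_\alpha$, $\pi=\varphi_{-\alpha}$ and $r(w)=\sum_{\beta\ne\alpha}f_\beta(w_\beta)$. Then $\int r\pi=0$, and $r$ is twice continuously differentiable because $p\ge1$. Let the kernels vanish outside the unit ball; another radius changes only constants. All bounds hold for large $n$, uniformly in $|u|\le1$, $|t|\le h$ and $v,w\in\Omega$. Integrals in $v$ and $w$ are over $\Omega$.

**The population fit.** Define

$$M(w)=E\,k_1(w)z_1z_1',\qquad\theta(w)=M(w)^{-1}E\,k_1(w)z_1Y_1,\qquad\kappa(t,w)=\int L_g(v-w)\varphi(t,v)\,dv.$$

By (A5) and (5), $\kappa(t,w)=\lambda(w)\varphi(0,w)+O(h+g)$ lies between two positive constants. Also $\kappa(t,w)=\kappa(0,w)+O(h)$, so

$$M(w)=\int z(u)z(u)'K(u)\kappa(hu,w)\,du=\kappa(0,w)S+O(h).$$

Since $S$ is positive definite, $M(w)^{-1}$ exists and is bounded. The population equivalent kernel satisfies

$$\ell(u,w):=E_\nu'M(w)^{-1}z(u)K(u)=\frac{K_\nu^*(u)}{\kappa(0,w)}+O(h), \tag{6}$$

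and the identity $E_\nu'M^{-1}M=E_\nu'$ reads

$$\int u^j\,\ell(u,w)\kappa(hu,w)\,du=\mathbf 1\{j=\nu\},\qquad 0\le j\le p. \tag{7}$$

The first lemma treats the random part of the estimator, and the second treats the bias.

**Lemma 1.** *Under (A1)–(A5),*

$$\frac1n\sum_{l=1}^nE_\nu'\hat\theta(\bar X_l)=\int E_\nu'\theta(w)\pi(w)\,dw+\frac1n\sum_{i=1}^n\zeta_i+o_p\big((nh)^{-1/2}\big).$$

**Proof:** Put $\delta=(nhg^{d-1})^{-1}$. By (A2), $\delta=o((nh)^{-1/2})$. Both $|k_i(w)|$ and $Ek_i(w)^2$ are $O(n\delta)$.

Let $e_i(w)=Y_i-z_i'\theta(w)$ and $R(w)=n^{-1}\sum_ik_i(w)z_ie_i(w)$. By the definition of $\theta$, each summand of $R(w)$ has mean zero. Where $k_i(w)\ne0$ we have $m(X_i)=m(0,w)+O(h+g)$. Constants are fitted exactly, so $\theta(w)=m(0,w)E_0+O(h+g)$, and therefore

$$e_i(w)=\epsilon_i+O(h+g)\quad\text{whenever }k_i(w)\ne0. \tag{8}$$

*Linearization.* Condition on observation $l$. In each of $(\hat M-M)(\bar X_l)$ and $R(\bar X_l)$, the summands with $i\ne l$ are independent and centred, with total variance $O(\delta)$. The summand with $i=l$ is $O(\delta)$ in the first sum and $O(\delta)(1+|\epsilon_l|)$ in the second. Hence

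$$E\|(\hat M-M)(\bar X_l)\|^2+E\|R(\bar X_l)\|^2=O(\delta). \tag{9}$$

By Bernstein's inequality, a sum of independent centred variables, each bounded by $C\delta$ and with total variance at most $C\delta$, exceeds $a\in(0,1]$ in absolute value with probability at most $2e^{-a^2/(3C\delta)}$. For fixed $a$ this is $o(1/n)$. Apply it to the entries of $\hat M-M$ and sum over $l$. This gives $\max_l\|(\hat M-M)(\bar X_l)\|=o_p(1)$. So, with probability tending to one, the inverses $\hat M(\bar X_l)^{-1}$ all exist and are bounded by one constant. On that event, at each $\bar X_l$,

$$\hat\theta-\theta=\hat M^{-1}R=M^{-1}R+\hat M^{-1}(M-\hat M)M^{-1}R.$$

By (9) and the Cauchy–Schwarz inequality, the average over $l$ of the last term is $O_p(\delta)$. Since $\theta$ is bounded and nonrandom, the average of $\theta(\bar X_l)$ is $\int\theta\pi+O_p(n^{-1/2})$. Thus

$$\frac1n\sum_lE_\nu'\hat\theta(\bar X_l)=\int E_\nu'\theta\,\pi+\frac1{n^2}\sum_{i,l}H_i(\bar X_l)+o_p\big((nh)^{-1/2}\big), \tag{10}$$

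where $H_i(w)=h^{-1}\ell(U_i,w)L_g(\bar X_i-w)e_i(w)$. For every $w$ we have $EH_i(w)=0$ and $EH_i(w)^2=O(n\delta)$.

*Projection.* Let $\bar H_i=\int H_i(w)\pi(w)\,dw$ and $D_{il}=H_i(\bar X_l)-\bar H_i$. For $i\ne l$, $D_{il}$ has mean zero given observation $i$, and also given observation $l$. Terms with different index sets $\{i,l\}$ are therefore uncorrelated, and

$$E\Big(n^{-2}\sum_{i\ne l}D_{il}\Big)^2\le 2n^{-2}ED_{12}^2=O(\delta/n).$$

The diagonal contributes $O_p(\delta)$, because $E|D_{ii}|=O(n\delta)$. So the term $n^{-2}\sum_{i,l}H_i(\bar X_l)$ in (10) may be replaced by $n^{-1}\sum_i\bar H_i$.

*The leading term.* By (8),

$$\bar H_i=\frac{\mathbf 1\{|U_i|\le1\}}h\big\{a_n(U_i,\bar X_i)\epsilon_i+O(h+g)\big\},\qquad a_n(u,v)=\int\ell(u,w)L_g(v-w)\pi(w)\,dw.$$

The function $a_n$ is bounded. If $v\in\Omega_{2g}$, then $\lambda(w)=1$ wherever the integrand is nonzero, and (6) gives

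$$a_n(u,v)=K_\nu^*(u)\frac{\pi(v)}{\varphi(0,v)}+O(h+g).$$

The remaining $v$ have volume $O(g)$. Hence $hE(\bar H_i-\zeta_i)^2\to0$. The differences $\bar H_i-\zeta_i$ are independent and centred, so their average is $o_p((nh)^{-1/2})$. ∎

For bounded functions $a,b$ on $\Omega$ put

$$Q(a,b)=\iint a(w)\,b(v)\,L_g(v-w)\{r(v)-r(w)\}\,dv\,dw.$$

The bias caused by the other components is

$$B_n=\int Q\big(\pi\,\ell(u,\cdot),\,\varphi(hu,\cdot)\big)\,du. \tag{11}$$

**Lemma 2.** *Under (A1)–(A5),*

$$\int E_\nu'\theta(w)\pi(w)\,dw=\frac{h^\nu}{\nu!}f^{(\nu)}(0)+\frac{h^{p+1}}{(p+1)!}\mu_{p+1}(K_\nu^*)f^{(p+1)}(0)+B_n+O(h^{p+2}).$$

*If (A6) holds for an integer $s$ with $0\le s\le\nu$, then $B_n=O(h^sg^2)$.*

**Proof:** By definition,

$$E_\nu'\theta(w)=\iint\ell(u,w)L_g(v-w)\{f(hu)+r(v)\}\varphi(hu,v)\,dv\,du.$$

Write $r(v)=r(w)+\{r(v)-r(w)\}$ and integrate against $\pi$. The difference $r(v)-r(w)$ gives $B_n$. By (7), the term $r(w)$ gives $\mathbf 1\{\nu=0\}\int r\pi=0$. Expand $f(hu)$ to order $p+1$, with remainder $O(h^{p+2})$. By (7), the terms of degree at most $p$ give $h^\nu f^{(\nu)}(0)/\nu!$. For the term of degree $p+1$ use $\ell(u,w)\kappa(hu,w)=K_\nu^*(u)+O(h)$. This proves the first assertion.

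For the second, call a function *regular* if it is bounded on $\Omega$ and Lipschitz on $\Omega_g$, with constants independent of $n$ and $u$. We claim that

$$|Q(a,b)|=|Q(b,a)|\le Cg^2\sup|a|\qquad\text{if $b$ is regular.} \tag{12}$$

The symmetry of $L$ gives $Q(b,a)=-Q(a,b)$. For $w\in\Omega_{2g}$ and $|v-w|\le g$,

$$b(v)\{r(v)-r(w)\}=b(w)\nabla r(w)'(v-w)+O(g^2),$$

and the linear term integrates to zero against $L_g(v-w)\,dv$. For the other $w$ the integral in $v$ is $O(g)$, and these $w$ have volume $O(g)$. This proves (12).

Now insert (A6) into (11). With $\ell_j(w)=\int(hu)^j\ell(u,w)\,du$,

$$B_n=\sum_{0\le j<s}Q(\pi\ell_j,\varphi_j)+\int Q\big(\pi\,\ell(u,\cdot),\,\rho(hu,\cdot)\big)\,du. \tag{13}$$

By (12), it suffices to show that in each term one argument is regular and the other is $O(h^s)$.

In the sum, $\varphi_j$ is regular. By (A6), $\kappa(t,w)$ is a polynomial in $t$ of degree less than $s$, with bounded coefficients, plus $O(|t|^s)$. Since $\kappa$ is bounded away from zero, the same is true of $t^j/\kappa(t,w)$. As $s\le\nu$, (7) annihilates the polynomial part, so

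$$\ell_j(w)=\int\frac{(hu)^j}{\kappa(hu,w)}\,\ell(u,w)\kappa(hu,w)\,du=O(h^s).$$

In the last term of (13), $\rho(hu,\cdot)=O(h^s)$. On $\Omega_g$, the function $\kappa(t,w)=\int L(y)\varphi(t,w+gy)\,dy$ is uniformly Lipschitz in $w$. Hence so are $M$, $M^{-1}$ and $\ell(u,\cdot)$, and $\pi\,\ell(u,\cdot)$ is regular. ∎

**Proof of Theorem 1:** The choice of $h$ gives

$$n^\tau h^{-\nu}=h_0^{p+1-\nu}h^{-(p+1)}=h_0^{-\nu-1/2}(nh)^{1/2}.$$

Multiplying the expansions in the two lemmas by $\nu!h^{-\nu}$ therefore yields (3).

The $\zeta_i$ are independent and centred, and

$$hE\zeta_1^2=\iint K_\nu^*(u)^2\frac{\pi^2(v)}{\varphi^2(0,v)}\,\sigma^2(hu,v)\varphi(hu,v)\,dv\,du\;\longrightarrow\;\|K_\nu^*\|_2^2\int\sigma^2(0,v)\frac{\pi^2(v)}{\varphi(0,v)}\,dv.$$

Moreover $(h/n)^{1/2}|\zeta_i|\le C(nh)^{-1/2}|\eta_i|\mathbf 1\{|U_i|\le1\}$ and $P(|U_i|\le1)=O(h)$. The Lindeberg sum of the variables $(h/n)^{1/2}\zeta_i$ at level $a>0$ is thus at most a constant times

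$$E\big[\eta_1^2\,\mathbf 1\{C|\eta_1|>a(nh)^{1/2}\}\big]\to0.$$

So $n^\tau$ times the second term of (3) has variance tending to $v_\alpha$ and converges in law to $N(0,v_\alpha)$. Since $B_n$ is nonrandom, (4) holds if and only if $B_n=o(h^{p+1})$.

*(a), (b).* If (A6) holds with $s=\nu$, as it always does for $\nu\le1$, then Lemma 2 and (A2) give $B_n=O(h^\nu g^2)=o(h^{p+1})$. If instead $\nu\ge2$ and $g^2=o(h^p)$, use Lemma 2 with $s=1$.

*(c).* Under (A7) we have $\lambda=1$. The derivation of (3) and of the criterion used only (5), the size and support of the weights, and their form $L_g(v-w)$ for $w\in\Omega_g$. It therefore applies unchanged, as do (13) and the bound on $\ell_j$ with $s=\nu$.

The Taylor polynomial of degree $q-1$ of $v\mapsto b(v)\{r(v)-r(w)\}$ about $w$ vanishes at $w$, so the kernel annihilates it. In place of (12) we get

$$|Q(a,b)|\le Cg^q\,\sup|a|\;\|b\|_{C^q}.$$

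Taylor's formula in $t$ gives $\|\varphi_j\|_{C^q}=O(1)$ and $\|\rho(hu,\cdot)\|_{C^q}=O(h^\nu)$. Hence (13) and (A2) yield $B_n=O(h^\nu g^q)=o(h^{p+1})$. ∎

**Proof of Theorem 2:** Add the expansions (3) over $\alpha$, writing $\zeta_{i\alpha}$ for $\zeta_i$. For $\alpha\ne\beta$,

$$hE|\zeta_{1\alpha}\zeta_{1\beta}|\le Ch^{-1}P\big(|X_{1\alpha}-x_\alpha|\le h,\ |X_{1\beta}-x_\beta|\le h\big)=O(h).$$

The limiting variances therefore add. The Lindeberg bound above applies equally to $\sum_\alpha\zeta_{i\alpha}$. ∎

**Verification of Example 1:** Condition (A2) holds because $g^2/h^{p+1-\nu}=h^{(\nu-\gamma)/2}$ and $nhg^2$ is of order $h^{-(p+1)-(\gamma+\nu)/2}$. The other conditions are immediate.

Let $\bar w$ and $V(w)$ be the mean and variance of the density $L_g(v-w)/\lambda(w)$ on $\Omega$. Then $\kappa(0,w)=\lambda(w)$ and

$$\int L_g(v-w)(v-w)\varphi(t,v)\,dv=(\bar w-w)\kappa(t,w)+\lambda(w)V(w)\,t_+^\gamma.$$

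By (7), the first term contributes nothing to $B_n$. Also $V=\mu_2(L)g^2$ on $\Omega_g$, and $V=O(g^2)$ elsewhere. So (6) gives

$$B_n=h^\gamma g^2\{\mu_2(L)J(\gamma)+o(1)\},\qquad J(\gamma)=\int_0^1u^\gamma K_\nu^*(u)\,du.$$

The function $J$ is analytic on $(-1,\infty)$. If it vanished identically, all moments of $K_\nu^*$ on $[0,1]$ would vanish, and so would $K_\nu^*$ there. This is impossible, since $K_\nu^*$ is $K$ times a nonzero polynomial. Thus $J$ has finitely many zeros in $[\nu-1,\nu]$. For every other $\gamma$, the ratio $|B_n|/h^{p+1}$ is of exact order $h^{(\gamma-\nu)/2}\to\infty$, and (3) gives the claim. ∎

**Verification of Example 2:** Here $g^4/h^2=h$ and $nhg^2$ is of order $h^{-5/2}$, so (A2) holds. For $0\le y\le1$ put

$$F(y)=\int_{-1}^yL(t)\,dt,\qquad G(y)=\int_y^1tL(t)\,dt=\tfrac5{64}(1-y^2)^2(1-7y^2).$$

The function $F$ increases from $\frac12$ on $[0,\sqrt{3/7}]$ and then decreases to $1$. Hence (5) holds, and with it (3). Since $\kappa=\lambda$, (7) gives

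$$B_n=\int_0^1\frac1{\lambda(w)}\int_0^1L_g(v-w)(v^2-w^2)\,dv\,dw.$$

The inner integral is zero for $g\le w\le1-g$ and is $O(g^2)$ for $w<g$. At $w=1-gy$ it equals $-2gG(y)+O(g^2)$, while $\lambda(w)=F(y)$. Therefore

$$B_n=-2g^2\int_0^1\frac{G(y)}{F(y)}\,dy+O(g^3).$$

Let $y_0=1/\sqrt7$. Then $F(y_0)=\frac12+\frac{67}{56\sqrt7}<1$. So on $(0,1)$ both $G(y)$ and $1/F(y)-1/F(y_0)$ have the sign of $y_0-y$. Since $\int_0^1G=\mu_2(L)/2=0$,

$$\int_0^1\frac{G(y)}{F(y)}\,dy=\int_0^1G(y)\Big\{\frac1{F(y)}-\frac1{F(y_0)}\Big\}dy>0.$$

Thus $|B_n|/h^2$ is of exact order $h^{-1/2}\to\infty$, and (3) gives the claim. ∎
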